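# The Efficiency of Adaptive Conformal Inference With Dependent Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive conformal inference (ACI) attains its target coverage for every stepsize $\gamma>0$, so the choice of $\gamma$ is largely a question of interval length. The effect of $\gamma$ on length is known for independent scores. Under temporal dependence, it has been described only by simulation. We prove that, for a broad class of mixing scores, the long-run length equals the non-adaptive length plus $\gamma b+O(\gamma^2)$, with an explicit coefficient $b$. Slow adaptation improves the interval score when the integrated autocorrelation time of the misses exceeds 2, and worsens it when that time is below 2. For Gaussian AR(1) residuals with coefficient $\rho$, we prove a phase transition: slow adaptation shortens 90% intervals above a critical value $\rho_c\approx0.87$ and lengthens them below it. We also show that the length-optimal stepsize has exact order $\sqrt{1-|\rho|}$ as $|\rho|\to1$. This proves the non-monotonicity that Zaffran et al. (2022) observed numerically.

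## 1 Introduction

Conformal prediction turns point forecasts into prediction intervals. Its classical guarantee requires exchangeable data, which excludes most time series. Adaptive conformal inference [1] replaces exchangeability with feedback. It maintains a working miscoverage level, lowers it after each miss and raises it after each success, in steps proportional to a constant $\gamma$. On every data sequence, the frequency of misses converges to the target $\alpha$.

This guarantee says nothing about the length of the intervals. Zaffran et al. [2] asked how the long-run length depends on $\gamma$. They answered the question for i.i.d. scores, a rational $\alpha$ and a known score distribution. If $L(\theta)$ is the length at level $\theta$, the long-run length is
$$L(\alpha)+\tfrac14\gamma\,\alpha(1-\alpha)L''(\alpha)+O(\gamma^{3/2}).\tag{1.1}$$
Since $L$ is typically convex, adaptation is a pure cost on such data.

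ACI is meant for dependent data. For clipped autoregressive residuals, [2] proved that the long-run length exists, and then turned to simulation. Three phenomena appeared:

- A positive stepsize shortens the intervals only when the correlation is strong.
- At a fixed stepsize, stronger correlation gives shorter intervals.
- The best stepsize first rises and then falls as the correlation grows.

To our knowledge, none of these has been proved, and no analogue of (1.1) is known under dependence.

**Our Contributions:** We first show that the long-run length exists for every $\alpha$, rational or not, and is unchanged when the score distribution is consistently estimated online (Theorem 4.1).

We then expand the long-run length and interval score to first order in $\gamma$ (Theorem 4.3). The result covers hidden Markov scores and Gaussian ARMA residuals. Its remainder is $O(\gamma^2)$, which is optimal and improves (1.1) even for independent scores.

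Finally, we address the three phenomena for Gaussian AR(1) residuals. At small stepsizes, the first is a sharp phase transition, and the second holds if and only if $\alpha\le2\Phi(-\sqrt2)\approx0.157$ (Theorem 4.4). The third is a statement about all stepsizes. We prove it for $\alpha\le0.1$ and find the exact order of the optimal stepsize (Theorem 4.5).

**Related work.** Section 5 reviews the literature. The closest work on stochastic approximation is by Huo et al. [3], who split the stationary bias of smooth Markovian recursions into a Markovian, a nonlinear and a compound term. We use their method of stationary moment equations and obtain the same three-way split. Their theorem requires an update that is three times differentiable in the iterate, whereas the ACI update is a step function.

**Notations.** The standard normal density and distribution function are $\phi$ and $\Phi$. We write $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$, and $\|\cdot\|_p$ for the $L^p$ norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, never depend on $\gamma$ or on the initial level.

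## 2 Problem Setup and Preliminaries

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a general state space, with kernel $P$ and marginal law $\pi$. Let $X_t\in[0,1]$ be a fixed function of $Z_t$ with a continuous distribution function $F$. For $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $\theta_0\in[0,1]$, we study
$$\theta_{t+1}=\theta_t+\gamma\big(\alpha-\mathbf 1\{X_t<\theta_t\}\big).\tag{2.1}$$
The non-adaptive benchmark is the level $\theta^*$ with $F(\theta^*)=\alpha$.

In ACI, $X_t=1-\hat F(S_t)$, where $S_t$ is the absolute residual and $\hat F$ is a reference distribution. The prediction set contains the responses whose value of $X_t$ would be at least $\theta_t$. Thus $X_t<\theta_t$ is the event of a miss. We call ACI *calibrated* if $\hat F$ is the true law of $S_t$, in which case $F(x)=x$ and $\theta^*=\alpha$. Quantile tracking [4] with scores in $[0,1]$ is the case $X_t=1-S_t$.

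The length $L(\theta)$ is a continuous nonincreasing function on $\mathbb R$ that is $C^4$ near $\theta^*$. As in [2], infinite intervals are assigned a finite maximal length. We also consider the interval score [5], which adds a penalty for the size of a miss:
$$\mathrm{IS}(\theta,x)=L(\theta)+\alpha^{-1}\big(L(x)-L(\theta)\big)_+ .$$

**Assumption 1 (Mixing).** The strong mixing coefficients of $(Z_t)$ decay geometrically.

Let $\mathcal M=\bigcap_{p<\infty}L^p(\pi)$. Call $K(x,z)$ *smooth of order $k$* if there are $K_0,\dots,K_{k-1},M\in\mathcal M$ with
$$\Big|K(x,z)-\sum_{j<k}K_j(z)(x-\theta^*)^j\Big|\le M(z)|x-\theta^*|^k\qquad\text{for all }x\in[-1,2].$$
If $\sup_x|K(x,\cdot)|\in\mathcal M$, this only needs to be checked near $\theta^*$.

**Assumption 2 (Predictive Smoothness).**

(a) The function $G(x,z)=\mathbb P(X_1<x\mid Z_0=z)$ is smooth of order 4, and $G_1>0$ almost surely.

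(b) Put $f_j=\pi G_j$, $g_j=G_j-f_j$ and $h_j=\sum_{i\ge0}P^ig_j$. For $j=0,1,2$, the function
$$H^{(j)}(x,z)=\mathbb E\big[h_j(Z_1)(\alpha-\mathbf 1\{X_1<x\})\mid Z_0=z\big]$$
is smooth of order 2.

The series $h_j$ converge in every $L^p(\pi)$ by Assumption 1 (see Appendix A). Note that $f_1=F'(\theta^*)$, and $2f_2=F''(\theta^*)$ when this derivative exists.

**Lemma 2.1.** *Assumptions 1 and 2 hold in each of the following cases.*

1. *The sequence $(X_t)$ is emitted by a finite, irreducible, aperiodic hidden chain. Each emission distribution function is continuous, is $C^4$ near $\theta^*$, and has positive derivative at $\theta^*$.*
2. *$X_t=2\Phi(-|\varepsilon_t|)$, where $(\varepsilon_t)$ is a stationary causal Gaussian ARMA process with unit variance.*

## 3 Analytical Challenges and Techniques

Three features of (2.1) put it outside the existing theory of constant-stepsize bias.

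First, the law of $\theta_t$ does not converge. The *phase* $\theta_t/\gamma \bmod 1$ advances by exactly $\alpha$ at each step, whatever the data are. Trajectories with different phases never meet.

Second, the update has zero derivative almost everywhere. Inserting this derivative into the Markovian bias term of [3] would suggest that the term vanishes. In fact, for calibrated ACI with a convex length, it is the only term that can shorten the intervals.

Third, an expansion at $\gamma=0$ cannot locate the best stepsize. Under strong correlation, that stepsize is much larger than the inverse mixing time.

**Our approaches:** Trajectories with the same phase lie on a common lattice. On this lattice, (2.1) preserves order and never increases distances. A backward coupling in the manner of Loynes [6] then gives a stationary solution, and comparison with a queue bounds all its moments.

For the expansion, we never differentiate the update. Conditioning on the preceding state replaces the indicator by the smooth function $G$. The remaining correlation between level and state is given exactly by
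$$\mathbb E[g(Z_0)\,\psi(\theta_1)]=\mathbb E\big[h(Z_1)\big(\psi(\theta_2)-\psi(\theta_1)\big)\big],\qquad h-Ph=g,$$
at stationarity. We apply this identity twice, which yields the remainder $O(\gamma^2)$.

Under strong correlation, we instead analyze the tracking error $\theta_t-X_t$. Large steps cause a rounding error, and small steps cause a lag. The difficulty is to show that both errors *lengthen* the intervals on average. We do so with a lattice calculation for the first and two one-sided Lyapunov functions for the second.

## 4 Main Results

### 4.1 Ergodicity

**Theorem 4.1 (Long-Run Averages).** *Under Assumptions 1 and 2, for every $\gamma$ and $\theta_0$ there is a solution $(\bar\theta_t)_{t\in\mathbb Z}$ of (2.1), jointly stationary with $(Z_t)$, with the following properties.*

1. *The level $\bar\theta_t$ is a function of $(X_s)_{s<t}$ and of a random phase independent of $(Z_t)$. If $\alpha$ is irrational, the law of the solution does not depend on $\theta_0$.*
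2. *For every continuous $\psi$, almost surely $\frac1T\sum_{t<T}\psi(\theta_t,X_t)\to\mathbb E\,\psi(\bar\theta_0,X_0)$.*
3. *Run (2.1) from $\theta_0$ with inputs $\hat X_t\in[0,1]$ such that $\hat X_t-X_t\to0$ almost surely. Then, almost surely, the resulting levels equal $\theta_t$ outside a set of times of density zero.*

Part 3 applies when ACI uses the empirical distribution of all past scores, by the Glivenko–Cantelli theorem for ergodic sequences. If the estimated length functions also converge uniformly, this version has the same long-run length as calibrated ACI.

We write $\bar L(\gamma)=\mathbb E L(\bar\theta_0)$ and $\overline{\mathrm{IS}}(\gamma)=\mathbb E\,\mathrm{IS}(\bar\theta_0,X_0)$. For $\gamma=0$ we set $\bar\theta_0=\theta^*$.

**Proposition 4.2 (Moments).** *Under Assumptions 1 and 2, $\|\bar\theta_0-\theta^*\|_p=O(\sqrt\gamma)$ for every $p<\infty$.*

### 4.2 Characterization of Length and Interval Score

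Let $I_t=\mathbf 1\{X_t<\theta^*\}$ indicate a miss of the benchmark, and let $c_j=\operatorname{Cov}(I_0,I_j)$. In particular, $c_0=\alpha(1-\alpha)$. Define
$$\sigma^2=c_0+2\sum_{j\ge1}c_j,\qquad \tau=\frac{\sigma^2}{c_0},\qquad m=\sum_{j\ge1}\big(\mathbb P(X_0<\theta^*\mid X_j=\theta^*)-\alpha\big).$$
The conditional probability means $f_1^{-1}\partial_x\mathbb P(X_0<\theta^*,X_j<x)$ at $x=\theta^*$. Thus $\tau$ is the integrated autocorrelation time of the misses. The quantity $m$ is the expected excess number of past misses, given that the present score lies on the boundary.

**Theorem 4.3 (First-Order Expansion).** *Under Assumptions 1 and 2, as $\gamma\to0$,*
$$\bar L(\gamma)=\bar L(0)+\gamma b+O(\gamma^2),\qquad b=L'm+\frac{\sigma^2}{4f_1}\Big(L''-\frac{2f_2}{f_1}L'\Big),\tag{4.1}$$
$$\overline{\mathrm{IS}}(\gamma)=\overline{\mathrm{IS}}(0)+\gamma\,\frac{(1-\alpha)|L'|}{4}\,(2-\tau)+O(\gamma^2).\tag{4.2}$$
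*The derivatives of $L$ are evaluated at $\theta^*$.*

For calibrated ACI, the coefficient is
$$b=\underbrace{L'(\alpha)\,m}_{\text{memory}}+\underbrace{\tfrac14L''(\alpha)\,c_0}_{\text{curvature}}+\underbrace{\tfrac12L''(\alpha)\textstyle\sum_{j\ge1}c_j}_{\text{interaction}}.\tag{4.3}$$
For independent scores, only the middle term remains, and we recover (1.1). Dependence can act in both directions. When $m>0$, the mean working level exceeds $\alpha$, which shortens the intervals. Clustered misses also enlarge the fluctuations of the level, which a convex length penalizes.

The remainder is optimal whenever $\sigma^2>0$. Adding a multiple of $(\theta-\theta^*)^4$ to $L$ near $\theta^*$ leaves $b$ unchanged. It changes $\bar L(\gamma)$ by order $\gamma^2$, by (C.6) below and Jensen's inequality.

### 4.3 Algorithmic Implications

**Whether to adapt.** Suppose $L'(\theta^*)\ne0$. By (4.2), all small stepsizes improve the interval score if $\tau>2$ and worsen it if $\tau<2$. This criterion involves only the binary sequence of misses of the non-adaptive method.

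**Which scale to update.** Suppose $L=L_{\rm cal}\circ F$ near $\theta^*$, where $L_{\rm cal}$ is the length function of calibrated ACI. Then (4.1) becomes
$$b=f_1\big(L_{\rm cal}'(\alpha)\,m+\tfrac14L_{\rm cal}''(\alpha)\,\sigma^2\big).$$
Both $m$ and $\sigma^2$ are invariant under smooth increasing changes of scale. Hence quantile tracking with stepsize $\gamma$ and calibrated ACI with stepsize $f_1\gamma$ have the same length to first order.

### 4.4 Implications for Gaussian Residuals

Consider calibrated ACI with $X_t=2\Phi(-|\varepsilon_t|)$, as in Lemma 2.1. Put $q=\Phi^{-1}(1-\alpha/2)$ and fix a cap $R>q$. The length is
$$L(\theta)=2\big(\Phi^{-1}(1-\theta/2)\wedge R\big)\quad\text{for }0<\theta\le1,$$
extended by $2R$ on the left and by $0$ on the right. Define
$$\kappa(\rho)=\frac2\pi\int_0^{|\rho|}\Big(\frac{1-r}{1+r}e^{-q^2/(1+r)}-\frac{1+r}{1-r}e^{-q^2/(1-r)}\Big)\frac{dr}{\sqrt{1-r^2}}.$$

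**Theorem 4.4 (Phase Transition).** *For Gaussian ARMA residuals with autocorrelations $\rho_j$,*
$$b=\frac{q}{8\phi(q)^2}\Big(\alpha(1-\alpha)-\sum_{j\ge1}\kappa(\rho_j)\Big).\tag{4.4}$$
*For AR(1) residuals, where $\rho_j=\rho^j$, the following hold with $\alpha_0=2\Phi(-\sqrt2)$.*

1. *If $\alpha\le\alpha_0$, then $b$ is strictly decreasing in $|\rho|$ and vanishes at a unique $\rho_c\in(0,1)$. All small stepsizes lengthen the intervals if $|\rho|<\rho_c$ and shorten them if $|\rho|>\rho_c$.*
2. *If $\alpha>\alpha_0$, then $b$ is strictly larger for all small $\rho\ne0$ than for $\rho=0$.*
3. *For every $\alpha$, there is a unique $\rho_s\in(0,1)$ such that $\tau-2$ has the sign of $|\rho|-\rho_s$. If $\alpha\le\alpha_0$, then $\rho_s<\rho_c$.*

For $\alpha=0.1$, numerical evaluation of the series gives $\rho_s\approx0.66$ and $\rho_c\approx0.87$. Between these values, slow adaptation improves the interval score while lengthening the intervals. The proofs do not use these two numerical values.

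We now optimize over $\gamma\in[0,1/2]$. Call a stepsize *optimal* if it is a limit point of a minimizing sequence for $\bar L$. Every minimizer is optimal in this sense.

**Theorem 4.5 (Optimal Stepsize).** *Consider Gaussian AR(1) residuals with $\alpha\le0.1$ and $R\ge q+2$.*

1. *If $\rho=0$, then $\bar L(\gamma)>\bar L(0)$ for every $\gamma>0$.*
2. *If $|\rho|>\rho_c$, every optimal stepsize is positive.*
3. *There are $c,C>0$, depending only on $\alpha$ and $R$, such that for $|\rho|$ close enough to 1, every optimal stepsize $\gamma^*$ satisfies*
$$c\sqrt{1-|\rho|}\le\gamma^*\le C\sqrt{1-|\rho|}.$$
*Moreover, $\inf_\gamma\bar L(\gamma)=2\,\mathbb E(|\varepsilon_0|\wedge R)+O(\sqrt{1-|\rho|})$.*

The optimal stepsize therefore starts at zero, becomes positive, and tends to zero again. For 90% intervals, the limiting length is below $1.60$, compared with $3.29$ without adaptation.

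## 5 Related Work

**Online conformal prediction.** Gibbs and Candès [1] introduced ACI. For hidden Markov data, they bounded its coverage fluctuations, assuming a unique stationary law for the joint process. Later methods aggregate several stepsizes [2, 7], add control terms [4], or let the stepsize decay [8]. Srinivas [9] gives efficiency guarantees for exchangeable and for arbitrary sequences. These results do not determine whether a constant stepsize shortens intervals on dependent data. El Halabi and Brandt [10] study delayed feedback, and numerically relate the score-optimal stepsize to the ratio of delay to memory.

**Stochastic approximation with constant stepsizes.** Bias expansions for smooth updates appear in [11] for independent data and in [3, 12] for Markovian data. The use of Poisson equations for Markovian noise is classical [13]. Wei et al. [14] study the quantile recursion with independent data as a periodic Markov chain. For $\alpha=1/2$, recursion (2.1) is the delta modulator of signal processing. Its stochastic stability was studied by Gersho [15], and the tradeoff between rounding and lag is familiar in that field. The usual criterion there is unsigned tracking error, whereas length depends on the signed error.

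## 6 Conclusion

We have determined the first-order effect of the ACI stepsize on length and interval score under dependence. For autoregressive residuals, this gives a critical correlation, and a separate global argument gives the order of the optimal stepsize. Theorem 4.4 is local in $\gamma$. We have not shown that $\gamma=0$ is globally optimal throughout $|\rho|<\rho_c$, or that length is monotone in $|\rho|$ at every stepsize. Calibration windows of fixed size and long-memory scores also remain open.

## Appendix A. Preliminary Results

Assumption 1 has three standard consequences.

- **(M1)** If $g\in\mathcal M$ is centered, then $\|P^ig\|_p\le C_p\,a(i)^{1/(2p)}\|g\|_{2p}$, where $a(i)$ is the strong mixing coefficient [16]. Hence $h=\sum_{i\ge0}P^ig$ belongs to $\mathcal M$ and solves $h-Ph=g$.
- **(M2)** If $g$ is centered, $|g|\le1$ and $W_k=\sum_{i=1}^kg(Z_{-i})$, then $\mathbb E\max_{k\le n}|W_k|^r\le C_rn^{r/2}$ for every $r>2$. The constant does not depend on $g$ [17, 18].
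- **(M3)** If $Y_t$ are uniformly bounded functions of $(Z_{t-k},\dots,Z_t)$ for a fixed $k$, then $T^{-1}\sum_{t<T}(Y_t-\mathbb EY_t)\to0$ almost surely. Indeed, the sum has variance $O(T)$, so Chebyshev's inequality along the squares suffices.

### Proof of Lemma 2.1

In case 1, let $Z_t$ consist of the hidden state and $X_t$. This chain mixes geometrically. The functions $G_j$ and $h_j$ depend only on the hidden state. Thus $G$ and $H^{(j)}$ are affine combinations of the emission distribution functions with bounded coefficients, and Assumption 2 follows.

In case 2, write $Z_t=AZ_{t-1}+v\zeta_t$, where the $\zeta_t$ are independent standard normals. Here $A$ has spectral radius below 1, the first coordinate of $Z_t$ is $\varepsilon_t$, and $v_1\neq0$. The maximal correlation between Gaussian vectors is attained by linear functions [19]. The mixing coefficients are therefore $O(\|A^i\|)$.

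Given $Z_0=z$, the residual $\varepsilon_1$ has the $N(\mu(z),v_1^2)$ density $n_z$, where $\mu(z)=(Az)_1$. With $q_x=\Phi^{-1}(1-x/2)$, we have $G(x,z)=\int_{|y|>q_x}n_z(y)\,dy$. Near $x=\alpha$, its $x$-derivatives of each fixed order are bounded uniformly in $z$ and are Lipschitz in $z$. The first derivative is positive. This proves Assumption 2(a).

Since $\operatorname{Lip}(P^ig_j)\le\|A^i\|\operatorname{Lip}(g_j)$, each $h_j$ is Lipschitz. Moreover,
$$H^{(j)}(x,z)=\alpha Ph_j(z)-\int_{|y|>q_x}h_j\Big(Az+v\,\frac{y-\mu(z)}{v_1}\Big)n_z(y)\,dy.$$
Near $y=\pm q$, the integrand and its Lipschitz constant are at most $C(1+|z|)$. This proves Assumption 2(b). ∎

## Appendix B. Proofs of Theorem 4.1 and Proposition 4.2

### B.1 Proof of Theorem 4.1

**Step 1: Coalescence.** The interval $[-\gamma,1+\gamma]$ is invariant under (2.1). For $\omega\in\mathbb R/\mathbb Z$, let
$$\mathbb L(\omega)=\gamma(\omega+\mathbb Z)\cap[-\gamma,1+\gamma].$$
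One step maps the finite set $\mathbb L(\omega)$ into $\mathbb L(\omega+\alpha)$. Two trajectories on the same lattice keep their order. Their distance drops by $\gamma$ if exactly one of them misses, and is otherwise unchanged.

Consider a run of inputs in $[\theta^*,\theta^*+\gamma\alpha)$. Suppose that two trajectories with $\theta'_t\ge\theta_t+\gamma$ have identical outcomes during a stretch of this run. If both miss at time $t$, then
$$\theta'_{t+1}\ge\theta_t+\gamma\alpha>\theta^*+\gamma\alpha,$$
so the upper trajectory misses again. The stretch therefore consists of successes followed by misses. Since the levels are bounded, its length is bounded in terms of $\alpha$ and $\gamma$.

Consequently, there is $k_0=k_0(\alpha,\gamma)$ such that a run of length $k_0$ merges all trajectories on any one lattice. Because $G_1>0$ almost surely, such a run has positive probability. Let $E_{t,k}$ be the event that $X_{t-k},\dots,X_{t-1}$ contains one. By ergodicity, $p_k:=\mathbb P(E_{t,k}^c)\to0$.

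**Step 2: The stationary solution.** Start a trajectory at time $t-k$ from the point of $\mathbb L(\omega+(t-k)\alpha)$ in $[0,\gamma)$. Let $\Theta_{t,k}(\omega)$ be its value at time $t$. By Step 1, this value is almost surely constant for large $k$, and the limit $\Theta_t(\omega)$ solves (2.1).

Put $\omega_0=\theta_0/\gamma$. Take $\omega$ independent of $(Z_t)$ and uniform on the closure of $\omega_0+\alpha\mathbb Z$ in $\mathbb R/\mathbb Z$. This closure is a finite grid for rational $\alpha$ and the whole circle otherwise. Then $\bar\theta_t=\Theta_t(\omega)$ is jointly stationary with $(Z_t)$ and satisfies part 1.

**Step 3: Averages.** Define $\Psi_k(w)=\mathbb E\,\psi(\Theta_{0,k}(w),X_0)$. For fixed $w$, almost surely no input lies on its lattice. By dominated convergence, $\Psi_k$ is continuous except at the one phase where the starting point wraps around.

The variable $\psi(\Theta_{t,k}(\omega_0),X_t)$ has mean $\Psi_k(\omega_0+t\alpha)$. Its time average converges almost surely to $\mathbb E\Psi_k(\omega)$. This follows from (M3), together with periodicity for rational $\alpha$ or Weyl's equidistribution theorem for irrational $\alpha$.

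On $E_{t,k}$ with $t\ge k$, we have $\theta_t=\Theta_{t,k}(\omega_0)$ and $\bar\theta_t=\Theta_{t,k}(\omega)$. The exceptional times have density $p_k$. Letting $k\to\infty$ proves part 2.

**Step 4: Estimated inputs.** By (M3), the times at which $X_t$ is within $\eta$ of $\mathbb L(\omega_0+t\alpha)$ have upper density at most
$$(\gamma^{-1}+3)\sup_x\big(F(x+\eta)-F(x-\eta)\big).$$
This tends to zero with $\eta$. Hence $X_t$ and $\hat X_t$ induce the same lattice map outside a set of times of density zero. If they do so at times $t-k,\dots,t-1$ and $E_{t,k}$ occurs, the two levels agree at time $t$. Disagreements thus have upper density at most $p_k$ for every $k$. ∎

### B.2 Proof of Proposition 4.2

It suffices to consider small $\gamma$. Put $x=\theta^*+\sqrt\gamma$ and $\eta=F(x)-\alpha\ge c\sqrt\gamma$, and let
$$W_k=\sum_{i=1}^k\big(F(x)-\mathbf 1\{X_{-i}<x\}\big).$$
While $\bar\theta_t>x$, its increment is at most $\gamma(\alpha-\mathbf 1\{X_t<x\})$. This has negative mean, so the bounded sequence $\bar\theta_t$ cannot have stayed above $x$ throughout the past. Going back to its last upcrossing of $x$ gives
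$$\bar\theta_0\le x+\gamma+\gamma\sup_{k\ge0}(W_k-\eta k).$$

For $y\ge1$, put $n=\lceil y/\eta^2\rceil$. If the supremum exceeds $y/\eta$, then $\max_{k\le2^jn}W_k\ge2^{j-1}y/\eta$ for some $j\ge0$. By (M2), this has probability at most
$$C_r\sum_{j\ge0}(2^jy)^{-r/2}\le C'_ry^{-r/2}.$$
Since $r$ is arbitrary, the supremum has $L^p$ norm $O(1/\eta)$. Thus $\|(\bar\theta_0-\theta^*)_+\|_p=O(\sqrt\gamma)$. The negative part is bounded in the same way, using $\theta^*-\sqrt\gamma$. ∎

## Appendix C. Proof of Theorem 4.3

Write $\Delta=\bar\theta_1-\theta^*$ and $e=\alpha-\mathbf 1\{X_1<\bar\theta_1\}$. Let $\mathcal F_0$ be generated by the phase and $(Z_t)_{t\le0}$. Then $\Delta$ is $\mathcal F_0$-measurable, and $(\Delta+\gamma e,Z_1)$ has the same law as $(\Delta,Z_0)$.

Functions of the state are evaluated at $Z_0$ unless an argument is shown. By Proposition 4.2 and Cauchy–Schwarz, $\mathbb E|w\Delta^k|=O(\gamma^{k/2})$ for every $w\in\mathcal M$.

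**Step 1: Correlation between level and state.** Let $g\in\mathcal M$ be centered, and take $h$ from (M1). The Markov property gives $\mathbb E[(Ph)\Delta^k]=\mathbb E[h(Z_1)\Delta^k]$. Stationarity gives $\mathbb E[h\Delta^k]=\mathbb E[h(Z_1)(\Delta+\gamma e)^k]$. Subtracting,
$$\mathbb E[g\Delta^k]=\mathbb E\big[h(Z_1)\big((\Delta+\gamma e)^k-\Delta^k\big)\big]=O(\gamma^{(k+1)/2}).\tag{C.1}$$

**Step 2: Moment equations.** Since $e\in\{\alpha,\alpha-1\}$, we have $e^2=c_0+(2\alpha-1)e$. Equating the first three moments of $\Delta+\gamma e$ and $\Delta$ gives
$$\mathbb Ee=0,\qquad\mathbb E[\Delta e]=-\tfrac12\gamma c_0,\qquad\mathbb E[\Delta^2e]=-\gamma c_0\,\mathbb E\Delta+O(\gamma^2).\tag{C.2}$$
Assumption 2(a) gives
$$-\mathbb E[e\mid\mathcal F_0]=g_0+G_1\Delta+G_2\Delta^2+G_3\Delta^3+O(M\Delta^4).\tag{C.3}$$
Taking expectations, $f_1\mathbb E\Delta=-\mathbb E[g_1\Delta]+O(\gamma)=O(\gamma)$. Together with (C.1), this shows that
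$$\mathbb E[w\Delta]=O(\gamma)\qquad\text{for every }w\in\mathcal M.\tag{C.4}$$

**Step 3: Refined correlations.** For $j\le2$, we have $\mathbb E[h_j(Z_1)e\mid\mathcal F_0]=H^{(j)}(\bar\theta_1,Z_0)$. Insert this into the identity in (C.1), expand $H^{(j)}$ by Assumption 2(b), and apply (C.4). The result is
$$\begin{aligned}
\mathbb E[g_j\Delta]&=\gamma\,\mathbb E H^{(j)}(\bar\theta_1,Z_0)=\gamma\,\mathbb E[h_j(Z_1)(\alpha-I_1)]+O(\gamma^2),\\
\mathbb E[g_j\Delta^2]&=2\gamma\,\mathbb E[H^{(j)}(\bar\theta_1,Z_0)\Delta]+O(\gamma^2)=O(\gamma^2).
\end{aligned}\tag{C.5}$$

By the definition of $h_j$,
$$\mathbb E[h_j(Z_1)(\alpha-I_1)]=-\sum_{i\ge1}\operatorname{Cov}\big(I_0,G_j(Z_{i-1})\big).$$
Also, $\mathbb E[I_0G(x,Z_{i-1})]=\mathbb P(X_0<\theta^*,X_i<x)$. Its value and derivative at $x=\theta^*$ identify these covariances for $j=0$ and $j=1$. Hence
$$\mathbb E[g_0\Delta]=-\gamma\sum_{i\ge1}c_i+O(\gamma^2),\qquad\mathbb E[g_1\Delta]=-\gamma f_1m+O(\gamma^2).$$

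**Step 4: Solving for the moments.** Multiply (C.3) by $\Delta^2$ and take expectations. The left side is $O(\gamma^2)$ by (C.2) and (C.4). The right side is $f_1\mathbb E\Delta^3+O(\gamma^2)$ by (C.1) and (C.5). Thus $\mathbb E\Delta^3=O(\gamma^2)$. By (C.1), it follows that $\mathbb E[w\Delta^3]=O(\gamma^2)$ for every $w\in\mathcal M$.

Multiplying (C.3) by $\Delta$ and by $1$ now gives
$$\tfrac12\gamma c_0=\mathbb E[g_0\Delta]+f_1\mathbb E\Delta^2+O(\gamma^2),\qquad 0=f_1\mathbb E\Delta+\mathbb E[g_1\Delta]+f_2\mathbb E\Delta^2+O(\gamma^2).$$
Therefore
$$\mathbb E\Delta^2=\frac{\gamma\sigma^2}{2f_1}+O(\gamma^2),\qquad\mathbb E\Delta=\gamma\Big(m-\frac{f_2\sigma^2}{2f_1^2}\Big)+O(\gamma^2).\tag{C.6}$$

**Step 5: Length and score.** The cubic Taylor polynomial of $L$ has error $O(\Delta^4)$ on $[-1,2]$. Taking expectations and using Step 4 proves (4.1).

Near $\theta^*$, the function $x\mapsto\mathbb E[\mathrm{IS}(x,X_1)\mid Z_0]$ is a primitive of $L'(x)(1-G(x,Z_0)/\alpha)$. It is also bounded on $[-1,2]$. Its increment from $\theta^*$ to $\bar\theta_1$ is therefore
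$$-\frac1\alpha\Big(L'g_0\Delta+\tfrac12(L'f_1+L'g_1+L''g_0)\Delta^2\Big)+w\Delta^3+O(\tilde M\Delta^4)$$
for some $w,\tilde M\in\mathcal M$. By Steps 3 and 4, its expectation is
$$\frac{\gamma|L'|}{\alpha}\Big(\frac{\sigma^2}4-\sum_{i\ge1}c_i\Big)+O(\gamma^2)=\frac{\gamma|L'|}{4\alpha}(2c_0-\sigma^2)+O(\gamma^2).$$
This is (4.2). ∎

## Appendix D. Proof of Theorem 4.4

Regard $c_j=\mathbb P(X_0<\alpha,X_j<\alpha)-\alpha^2$ as a function of $\alpha$. The pair $(X_0,X_j)$ is exchangeable, so the $j$th term of $m$ is $c_j'/2$. Hence (4.3) becomes
$$b=\tfrac14L''c_0+\tfrac12\sum_{j\ge1}(L'c_j)'.$$
Since $d/d\alpha=-(2\phi(q))^{-1}d/dq$, we have
$$L'=-\frac1{\phi(q)},\qquad L''=\frac q{2\phi(q)^2},\qquad(L'c_j)'=\frac{\partial_qc_j+qc_j}{2\phi(q)^2}.$$

Plackett's identity [20] states that the derivative of a bivariate normal distribution function in its correlation equals the bivariate density. Applied to the four tail quadrants, it gives
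$$c_j=\frac1\pi\int_0^{|\rho_j|}\big(e^{-q^2/(1+r)}-e^{-q^2/(1-r)}\big)\frac{dr}{\sqrt{1-r^2}}.\tag{D.1}$$
Differentiating under the integral yields $\partial_qc_j+qc_j=-q\,\kappa(\rho_j)/2$. This proves (4.4).

The logarithm of the ratio of the two terms in the integrand of $\kappa$ is
$$\frac{2q^2r}{1-r^2}-4\operatorname{artanh}r.$$
If $q^2\ge2$, equivalently $\alpha\le\alpha_0$, this is positive on $(0,1)$, because $\operatorname{artanh}r<r/(1-r^2)$. Then $\kappa$ is strictly increasing on $[0,1)$, with $\kappa(r)=O(r)$ at zero. Thus $\sum_j\kappa(\rho^j)$ increases continuously and strictly from $0$ to $\infty$ as $|\rho|$ goes from 0 to 1. Part 1 follows from Theorem 4.3.

If $q^2<2$, the logarithm is negative for small $r>0$. For small $\rho\ne0$, every $\kappa(\rho^j)$ is then negative, which proves part 2.

By (D.1), $2\sum_{j\ge1}c_j$ also increases continuously and strictly from $0$ to $\infty$. It therefore equals $c_0$ at a unique $\rho_s$. Comparing integrands gives $\kappa(\rho_j)<2c_j$ whenever $\rho_j\neq0$, so $\rho_s<\rho_c$. ∎

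## Appendix E. Proof of Theorem 4.5

### E.1 Parts 1 and 2

Let $\rho=0$, and let $\tilde\theta$ be $\bar\theta_0$ clipped to $[0,1]$. Since $X_0$ is uniform and independent of $\bar\theta_0$, (C.2) gives $\mathbb E\tilde\theta=\alpha$. Also, $L(\bar\theta_0)=L(\tilde\theta)$.

The uncapped length is strictly convex. On $[0,1]$, its tangent at $\alpha$ is at most $2q+\alpha/\phi(q)\le2q+2/q<2R$. So $L$ lies strictly above this tangent on $[0,1]\setminus\{\alpha\}$. The level moves at every step, so $\tilde\theta$ is not almost surely equal to $\alpha$. This proves part 1.

If $|\rho|>\rho_c$, then $\inf\bar L<\bar L(0)=\lim_{\gamma\to0}\bar L(\gamma)$. This proves part 2.

### E.2 Setup for Part 3

The law of $(|\varepsilon_t|)$ is unchanged when $\rho$ changes sign, so take $\rho=e^{-\delta}$ with $0<\delta\le1/4$. Write $\varepsilon_t=\xi(t\delta)$, where $\xi$ is the stationary Ornstein–Uhlenbeck process with generator $\mathcal A=\partial_y^2-y\partial_y$. Set
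$$p(s)=2\phi(s),\qquad u(s)=2\Phi(-s),\qquad Q=L/2,\qquad\mathcal E(\gamma)=\bar L(\gamma)-\mathbb EL(X_0).$$
Then $X_t=u(|\varepsilon_t|)$ and $Q(X_t)=|\varepsilon_t|\wedge R$. Let $\Lambda=1/\phi(R)$ be the Lipschitz constant of $L$, and note that $R\ge3$. From now on, constants depend only on $\alpha$ and $R$.

**Lemma E.1.** *For $0<\gamma\le1/2$, we have $|\mathcal E(\gamma)|\le C(\gamma+\delta/\gamma)$ and $\mathcal E(\gamma)\ge\gamma/2-C\delta/\gamma$.*

**Lemma E.2.** *If $\delta$ and $\gamma/\sqrt\delta$ are small enough, then $\mathcal E(\gamma)\ge0.04/(1+\gamma/\delta)$.*

These lemmas imply part 3. Lemma E.1 gives $\mathcal E(\sqrt\delta)\le C_0\sqrt\delta$. Choose $c'$ small and $C'$ large. For all small $\delta$, the two lower bounds give $\mathcal E(\gamma)\ge2C_0\sqrt\delta$ outside $[c'\sqrt\delta,C'\sqrt\delta]$. Every optimal stepsize thus lies in this interval, on which $|\mathcal E|=O(\sqrt\delta)$. Finally, $\delta\sim1-|\rho|$.

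### E.3 Proof of Lemma E.1

**Step 1: Tracking.** Let $J=(-(1-\alpha)\gamma,\alpha\gamma]$ and $d=\operatorname{dist}(\bar\theta_0-X_0,J)$. The map $D\mapsto D+\gamma(\alpha-\mathbf 1\{D>0\})$ preserves $J$. It moves any other point into $J$ or at least $\alpha\gamma$ closer to it. Hence
$$\operatorname{dist}(\bar\theta_1-X_0,J)\le(d-\alpha\gamma)_+.$$

Since $u$ is Lipschitz, $\mathbb E(X_1-X_0)^2\le C\delta$. By the Itô–Tanaka formula, $X_1-X_0$ is the sum of a martingale increment, the integral of a bounded drift, and a multiple of the local time of $\xi$ at zero. Under stationarity, this local time has mean $O(\delta)$. Therefore $\mathbb E\big|\mathbb E[X_1-X_0\mid\mathcal F_0]\big|\le C\delta$.

The function $\operatorname{dist}(\cdot,J)^2$ has a 2-Lipschitz derivative. Expand it at the bounded, $\mathcal F_0$-measurable point $\bar\theta_1-X_0$. Stationarity gives $\mathbb Ed^2\le\mathbb E(d-\alpha\gamma)_+^2+C\delta$, and so
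$$\mathbb E[d\,(d\wedge\alpha\gamma)]\le C\delta.\tag{E.1}$$
Thus $\mathbb E|\bar\theta_0-X_0|\le\gamma+\mathbb Ed\le C(\gamma+\delta/\gamma)$. Since $L$ is Lipschitz, the first claim follows.

**Step 2: Rounding.** Let $\theta^\circ$ be the unique point of $\gamma(\omega+\mathbb Z)$ in $X_0+J$, where $\omega$ is the phase from Appendix B. For $v\in[0,1]$, let $W$ be the fractional part of $v/\gamma-\omega$. Then
$$\theta^\circ\le v\iff X_0<v+\gamma(1-\alpha-W).$$
The variable $W$ is independent of $X_0$. It is uniform either on $[0,1)$ or on a shifted grid with at least $1/\alpha$ points. Hence $\mathbb EW\le(1+\alpha)/2$.

For $v\le1/2$, it follows that $\mathbb P(\theta^\circ\le v)-v\ge\gamma(1-3\alpha)/2\ge0.35\gamma$. For $v>1/2$, the same difference is at least $-\alpha\gamma\ge-0.1\gamma$.

The measure $\nu=-dL$ is supported on $[0,1]$ and has mass $2R\ge6$. Its mass on $(1/2,1]$ is $L(1/2)<2$. Consequently,
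$$\mathbb EL(\theta^\circ)-\mathbb EL(X_0)=\int\big(\mathbb P(\theta^\circ\le v)-v\big)\,\nu(dv)\ge\gamma.\tag{E.2}$$

**Step 3: Comparison.** We have $|\bar\theta_0-\theta^\circ|\le d+\gamma$, and the two points coincide when $\bar\theta_0-X_0\in J$. Fix $\eta=\alpha\wedge(12\Lambda)^{-1}$.

If the points differ and $d\le\eta\gamma$, then $X_0+\alpha\gamma$ is within $\eta\gamma$ of the lattice. This has probability at most $3\eta$. If $d>\eta\gamma$, then $d+\gamma\le2d(d\wedge\alpha\gamma)/(\eta^2\gamma)$. By (E.1),
$$\mathbb E|\bar\theta_0-\theta^\circ|\le6\eta\gamma+C\delta/\gamma.$$
Multiplying by $\Lambda$ and combining with (E.2) proves the second claim. ∎

### E.4 Proof of Lemma E.2

For $\gamma=0$, we have $\mathcal E(0)\ge2q-2\mathbb E|\varepsilon_0|>1$. Now let $\gamma>0$. Write $\mathcal E(\gamma)=2(A-B)$, where
$$A=\mathbb E\big(Q(\bar\theta_0)-|\varepsilon_0|\big)_+,\qquad B=\mathbb E\big((|\varepsilon_0|\wedge R)-Q(\bar\theta_0)\big)_+.$$
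We bound $A$ from below and $B$ from above. For any bounded function $V$, stationarity gives
$$\mathbb E[V(\bar\theta_0,\varepsilon_0)-V(\bar\theta_1,\varepsilon_0)]=\mathbb E[V(\bar\theta_1,\varepsilon_1)-V(\bar\theta_1,\varepsilon_0)].\tag{E.3}$$

**Step 1: Misses between observations.** Fix $s\in[0,\delta)$. Given the path up to time $s$, the Gaussian transition law shows that $|\xi(\delta)|>|\xi(s)|$ has probability at least
$$\Phi\Big(-|\xi(s)|\sqrt{\tanh\tfrac{\delta-s}2}\Big)\ge\tfrac12-|\xi(s)|\sqrt\delta.$$
If this occurs and $u(|\xi(s)|)\le\bar\theta_1$, there is a miss at time 1. Misses have probability $\alpha$, so
$$\mathbb P\big(u(|\xi(s)|)\le\bar\theta_1\big)\le2\alpha+2\sqrt\delta.\tag{E.4}$$

**Step 2: Lower bound on $A$.** Let $k=p(1)$ and $w(s)=(s\wedge(2-s))_+$. Then $kw\le p$ on $[0,\infty)$. On $[0,1]$, this holds because $p$ decreases. On $[1,\infty)$, it holds because $p$ is convex and has tangent $k(2-s)$ at 1. Define
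$$V^-(\theta,y)=\int_{|y|}^\infty\frac{kw(r)}{p(r)}\,(u(r)-\theta)_+\,dr.$$
This function is convex in $\theta$, and $-(Q(\theta)-|y|)_+\le\partial_\theta V^-\le0$. The level rises by at most $\gamma\alpha$, so the left side of (E.3) is at most $\gamma\alpha A$.

Since $w(0)=0$, the derivative $\partial_yV^-$ is Lipschitz, and Dynkin's formula applies. With $s=|y|$, almost everywhere,
$$\mathcal AV^-=kw(s)\mathbf 1\{u(s)>\theta\}-kw'(s)\frac{(u(s)-\theta)_+}{p(s)}.$$
Here $w'\le\mathbf 1\{s<1\}$. For $s<1$ and $\theta\ge-\gamma\ge-1/4$, we claim that
$$(u(s)-\theta)_+/p(s)\le(Q(\theta)-s)_+.$$
If $\theta\ge u(R)$, this follows from $u'=-p$ and the monotonicity of $p$. Otherwise, since $u/p$ decreases, the left side is at most $1/p(0)+\gamma/p(1)<2\le R-s$. Hence
$$\mathcal AV^-\ge k\big[w(s)-\mathbf 1\{u(s)\le\theta\}-(Q(\theta)-s)_+\big].$$

We now take expectations along the interval $[0,\delta]$. First,
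$$\mathbb Ew(|\varepsilon_0|)=p(0)-2\big(p(1)-u(1)\big)+p(2)-2u(2)>0.48.$$
Second, the indicator is controlled by (E.4). Third, $\mathbb E(Q(\bar\theta_1)-|\xi(s)|)_+\le A+\sqrt{2\delta}$ for $0\le s\le\delta$. Therefore (E.3) gives
$$\gamma\alpha A\ge\delta k\,(0.28-4\sqrt\delta-A).$$
With $\lambda=\alpha\gamma/(k\delta)$, this reads
$$(1+\lambda)A\ge0.28-4\sqrt\delta.\tag{E.5}$$

**Step 3: Upper bound on $B$.** The integrand defining $B$ vanishes unless there is a miss, an event of probability $\alpha$. Hence
$$B\le\mathbb E\big[|\varepsilon_0|\,\mathbf 1\{|\varepsilon_0|>q\}\big]=p(q)<0.21.\tag{E.6}$$

For a second bound, define
$$V^+(\theta,y)=\int_0^{|y|\wedge R}(\theta-u(r))_+\,dr.$$
Its $\theta$-derivative is $((|y|\wedge R)-Q(\theta))_+$, which is $\Lambda$-Lipschitz and vanishes unless there is a miss. Thus the left side of (E.3) is at least $\gamma(1-\alpha)B-\Lambda\gamma^2$.

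For the right side, write
$$V^+(\theta,y)=V^+(\theta\wedge1,y)+(\theta-1)_+(|y|\wedge R).$$
Since $\bar\theta_1\le1+\gamma$, the second term contributes at most $\gamma\sqrt{2\delta}$. The $y$-derivative of the first term is Lipschitz except for downward jumps at $\pm R$. These contribute nonpositive local-time terms in the Itô–Tanaka formula. Elsewhere, $\mathcal AV^+(\theta\wedge1,y)\le p(0)\mathbf 1\{u(|y|)\le\theta\}$. By (E.4),
$$\gamma(1-\alpha)B\le\delta\,p(0)(2\alpha+2\sqrt\delta)+\gamma\sqrt{2\delta}+\Lambda\gamma^2.$$

For $\alpha\le0.1$, we have $2\alpha^2p(0)/((1-\alpha)k)<0.04$. Multiplying the last display by $\alpha/((1-\alpha)k\delta)$ and adding (E.6) gives
$$(1+\lambda)B\le0.25+C\big(\sqrt\delta+\gamma/\sqrt\delta+\gamma^2/\delta\big).\tag{E.7}$$

When $\delta$ and $\gamma/\sqrt\delta$ are small, (E.5) and (E.7) imply $(1+\lambda)(A-B)\ge0.02$. Since $\lambda\le\gamma/\delta$, the lemma follows. ∎
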